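\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Wass}{\mathcal{W}^1}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tsum}{\mathop{{\sum}'}}
\DeclareMathOperator{\tr}{tr}

\title{Global Contraction and the Sharp Convergence Exponent of Adjusted Preconditioned Hamiltonian Monte Carlo on Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Metropolis-adjusted preconditioned Hamiltonian Monte Carlo (pHMC) on a Hilbert space, run with a fixed step size $h$. Pidstrigach (2020) proved that one step contracts on a ball, for $C^4$ potentials with a strong convexity property and for a step size that depends on the radius. We assume only a Lipschitz gradient and a drift condition, and construct a coupling that contracts a weighted distance on the whole space at a rate proportional to the acceptance probability. We deduce convergence in the standard 1-Wasserstein distance from every initial point, with an error that is eventually at most $n^{-c/h^2}$ after $n$ iterations. The order $h^{-2}$ of the exponent is optimal, even under the hypotheses of the earlier theorem. No constant depends on the dimension. The main new tool is a variational argument showing that the energy error is of second order on average, although the gradient is only Lipschitz.

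\medskip
\noindent\textbf{Keywords and phrases:} Hamiltonian Monte Carlo; Hilbert spaces; Metropolis adjustment; coupling; non-convex potentials; discrete action; polynomial ergodicity; Wasserstein distance.
\end{abstract}

\section{Introduction}

\subsection{Preconditioned Hamiltonian Monte Carlo}
Hamiltonian Monte Carlo (HMC), due to \citet{duane}, moves a particle by giving it a random velocity and following Hamiltonian dynamics for a time $T$. The preconditioned variant of \citet{beskos} is built for targets
\begin{equation}\label{eq:target}
\dd\pi(q)\propto\exp(-\Phi(q))\,\dd\pi_0(q),\qquad \pi_0=\mathcal N(0,C),
\end{equation}
on a Hilbert space. Posterior distributions in inverse problems and laws of conditioned diffusions have this form. As the algorithm makes sense in infinite dimensions, one hopes for convergence bounds that survive any refinement of the spatial discretization.

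\subsection{Exact and Adjusted pHMC}
Exact pHMC follows the true flow and cannot be implemented in general. Adjusted pHMC uses an integrator with step size $h$ and removes the bias by an accept-reject step. The energy error grows with the size of the state, so the adjusted chain may reject for a very long time in the tails. The usual remedy is to restrict the analysis to a ball and to shrink $h$ as the ball grows. This says nothing about the long-time behaviour of the chain with one fixed step size, which is our subject.

\subsection{Prior Work}
Contractive couplings for exact and adjusted HMC in finite dimensions were constructed by \citet{bez}. For exact pHMC without convexity, dimension-free rates are due to \citet{be} and \citet{ghm}. The closest work is \citet{pid}. Its Theorem 3.2 assumes a condition of strong convexity type and bounded derivatives of $\Phi$ of orders two to four. It shows that one synchronously coupled step of adjusted pHMC reduces the expected distance between two points of a ball of radius $R$, if $h^{-1}$ is at least of order $1+R^2$. As noted there, this does not directly bound the Wasserstein distance to $\pi$. Both \citet{be} and \citet{pid} leave the adjusted, non-convex case as a problem.

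Local contraction has been combined with exit probabilities by \citet{eberle} and \citet{bo}. Recent mixing bounds for adjusted Hamiltonian samplers, such as \citet{br26} and \citet{ob26}, are finite dimensional and choose the step size according to the dimension and the accuracy. Conditions for geometric ergodicity of HMC on $\mathbb R^d$ are given by \citet{livingstone} and \citet{dms}. For the gradient-free pCN algorithm on Hilbert spaces, see \citet{hsv} and \citet{kimrao} for spectral gaps and \citet{dfm} for subgeometric rates. That vanishing acceptance probabilities rule out geometric convergence goes back to \citet{rt}; general quantitative lower bounds are in \citet{bj} and \citet{bmr}.

\subsection{Placement of this Work}
We keep the algorithm and the range of trajectory lengths of \citet{pid}, and prove the following for all $h$ below a threshold that depends neither on the initial point nor on the accuracy.
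\begin{enumerate}[(a)]
\item One coupled step contracts on the whole space, without convexity and without higher derivatives (Theorem \ref{thm:contraction}). The contraction is measured in a weighted distance that dominates the norm.
\item From every initial point, the Wasserstein distance to $\pi$ is eventually at most $n^{-c/h^2}$. From a ball of radius of order $h^{-1/2}$ it first decays exponentially, down to the level $e^{-c/h}$ (Theorem \ref{thm:convergence}).
\item There is a potential satisfying all hypotheses of \citet{pid} for which this distance is eventually at least $n^{-K/h^2}$ (Theorem \ref{thm:lower}).
\end{enumerate}
The worst-case exponent is therefore of order exactly $h^{-2}$. To our knowledge it has not been determined before, even in finite dimensions. The pointwise energy error under a Lipschitz gradient is only $O(h)$, which would give the exponent $c/h$. The second power of $h$ comes from a new lower bound on the acceptance probability (Theorem \ref{thm:acceptance}).

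Several ingredients are borrowed. The coupling is the two-scale coupling of \citet{be}. Distances built from a concave function and a Lyapunov weight come from \citet{hms}, \citet{hsv} and \citet{bez}, and the localization step follows \citet{eberle}. The discrete action is the standard one from the theory of variational integrators, see \citet{mw}.

\section{Preliminaries}

\subsection{Assumptions}
Let $\HH$ be a separable Hilbert space with scalar product $\ip\cdot\cdot$ and norm $|\cdot|$. Let $C$ be an injective covariance operator with $\tr C\le\sigma^2<\infty$. We write $\|u\|=|C^{-1/2}u|$ for the Cameron--Martin norm and $(\cdot,\cdot)$ for its scalar product. Thus
\[
|u|\le\sigma\|u\|,\qquad \|Cx\|\le\sigma|x|,\qquad (u,Cx)=\ip ux .
\]
We normalize $\Phi(0)=0$ and set $g=\nabla\Phi$ and $b=Cg$.

\begin{assumption}\label{ass:lip}
The potential $\Phi$ is Fr\'echet differentiable and $e^{-\Phi}\in L^1(\pi_0)$. Both $g$ and $b$ are $L$-Lipschitz, and $|g(0)|,|b(0)|\le L'$.
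\end{assumption}

\begin{remark}
\citet{beskos} and \citet{pid} work on a Sobolev-like space $\mathcal H^l$. Their setting is the case $\HH=\mathcal H^l$, with covariance and gradient taken in the scalar product of $\mathcal H^l$. This changes neither $b$ nor the energy error below.
\end{remark}

\subsection{The Adjusted pHMC Algorithm}
Let $T=Ih$ with $I\in\mathbb N$, and $t_i=ih$. From $(q_0,v_0)=(x,v)$, each step of the integrator consists of a half kick, a rotation and a second half kick:
\begin{equation}\label{eq:step}
\begin{aligned}
q_{i+1}&=\cos(h)\,q_i+\sin(h)\bigl(v_i-\tfrac h2b(q_i)\bigr),\\
v_{i+1}&=-\sin(h)\,q_i+\cos(h)\bigl(v_i-\tfrac h2b(q_i)\bigr)-\tfrac h2b(q_{i+1}).
\end{aligned}
\end{equation}
A primed sum gives weight $\frac12$ to its first and last terms, and is zero if its limits agree. The energy error is
\begin{equation}\label{eq:DH}
\begin{aligned}
\Delta H(x,v)={}&\Phi(q_I)-\Phi(q_0)-h\tsum_{i=0}^I\ip{g(q_i)}{v_i}\\
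&+\frac{h^2}8\bigl(\ip{g(q_0)}{b(q_0)}-\ip{g(q_I)}{b(q_I)}\bigr).
\end{aligned}
\end{equation}
In finite dimensions it is the increment of $H(q,v)=\Phi(q)+\frac12\|q\|^2+\frac12\|v\|^2$ along the trajectory.

One iteration from $x$ draws independent $v\sim\pi_0$ and $\mathcal U\sim\mathrm{Unif}(0,1)$. It moves to $q_I(x,v)$ if $\mathcal U\le\alpha(x,v):=1\wedge e^{-\Delta H(x,v)}$, and stays at $x$ otherwise. We denote the transition kernel by $P$ and the mean acceptance probability by
\[
a(x)=\int\alpha(x,v)\,\pi_0(\dd v).
\]
The kernel leaves $\pi$ invariant \citep{beskos}. This needs only Assumption \ref{ass:lip}. Indeed, the rotation preserves $\pi_0\otimes\pi_0$ and the kicks are Cameron--Martin shifts. So $e^{-\Delta H}$ is the Metropolis--Hastings ratio, in the sense of \citet{tierney}, of the involution $(x,v)\mapsto(q_I,-v_I)$ for the measure $\pi\otimes\pi_0$.

\section{Convergence of Adjusted pHMC}
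We first describe the finite dimensional approximation, which is needed for the acceptance bound only. We then give the remaining assumptions, the coupling and the results. Their proofs are in Section \ref{sec:proofs}, except for the lower bound, which is proved in Section \ref{sec:example}.

\subsection{Finite Dimensional Approximations}\label{sec:galerkin}
Let $\HH_N$ be the span of the first $N$ eigenvectors of $C$, and $x^N$ the projection of $x$ onto it. Restrict $C$ and $\Phi$ to $\HH_N$. The gradient becomes $g(\cdot)^N$, and the bounds in Assumption \ref{ass:lip} keep their constants. By induction over $i$ in \eqref{eq:step}, the trajectory in $\HH_N$ from $(x^N,v^N)$ converges to the trajectory in $\HH$ from $(x,v)$. By \eqref{eq:DH} and dominated convergence, the mean acceptance probabilities satisfy
\begin{equation}\label{eq:galerkin}
a_N(x^N)\to a(x)\qquad\text{for every }x\in\HH .
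\end{equation}

\subsection{Assumptions and Notation}
Convexity is replaced by a drift condition like the one in \citet{be}. It allows any number of modes.

\begin{assumption}\label{ass:drift}
There are $\zeta>0$ and $A\ge0$ such that
\[
\ip x{x+b(x)}\ge\zeta|x|^2-A(1+|x|)\qquad\text{for all }x\in\HH .
\]
\end{assumption}

\begin{assumption}\label{ass:T}
The trajectory length satisfies $(1+L)^2T^2\le\zeta$.
\end{assumption}

Letting $|x|\to\infty$ shows $\zeta\le1+L$, so $\zeta T^2\le(1+L)T^2\le1$. We speak of the \emph{convex case} if
\begin{equation}\label{eq:convex}
\ip{x-y}{x-y+b(x)-b(y)}\ge\zeta|x-y|^2\qquad\text{for all }x,y\in\HH .
\end{equation}
This is the convexity hypothesis of \citet{pid}, and it implies Assumption \ref{ass:drift} with $A=L'$. The restriction on $T$ in that paper implies Assumption \ref{ass:T}.

The letters $K$, $c$ and $h_0$ denote positive constants that depend only on $\sigma,L,L',\zeta,A$ and $T$. In particular they do not depend on $h$, on the initial point or on the dimension. In proofs, $K$ and $c$ may change from line to line, and $h_0$ is decreased finitely many times. We write $O(z)$ for a quantity bounded in norm by $Kz$.

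\subsection{The Coupling and the Main Results}
Lemma \ref{lem:twoscale} provides an operator $B$ that is a multiple of the projection onto finitely many eigenvectors of $C$. In the convex case we take $B=0$. Given $x,y$, put $\theta=B(x-y)$, draw independent $v\sim\pi_0$ and $\widetilde{\mathcal U}\sim\mathrm{Unif}(0,1)$, and set
\[
\tilde v=\begin{cases}
v+\theta&\text{if }\widetilde{\mathcal U}\le\exp\bigl(-(v,\theta)-\tfrac12\|\theta\|^2\bigr),\\
v-2(v,\theta)\theta/\|\theta\|^2&\text{otherwise,}
\end{cases}
\]
where $(v,\theta)=\ip v{C^{-1}\theta}$. We call the first case \emph{success} and the second \emph{failure}. By \citet[Section 2.3]{be}, $\tilde v\sim\pi_0$, and the probability of failure is the total variation distance between $\pi_0$ and its shift by $\theta$. That is,
\begin{equation}\label{eq:success}
\PP[\text{success}]=\PP\bigl[|Z|\ge\|\theta\|/2\bigr],\qquad Z\sim\mathcal N(0,1).
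\end{equation}
The proposals are $X^*=q_I(x,v)$ and $Y^*=q_I(y,\tilde v)$. They are accepted or rejected with one common uniform variable $\mathcal U$, and the resulting states are $X'$ and $Y'$. For $B=0$ this is the synchronous coupling of \citet{pid}.

\begin{theorem}[Global contraction]\label{thm:contraction}
Let Assumptions \ref{ass:lip}, \ref{ass:drift} and \ref{ass:T} hold. There are positive constants $h_0,c,c_0,p,K_1$, depending only on $\sigma,L,L',\zeta,A,T$, with the following property. For $h\le h_0$ let $V(x)=(1+|x|)^pe^{K_1h|x|^2}$. Then there is a symmetric function $\rho$, vanishing on the diagonal, such that
\begin{equation}\label{eq:rhobounds}
c|x-y|\le\rho(x,y)\le1+V(x)+V(y)
\end{equation}
and
\begin{equation}\label{eq:contraction}
\EE\bigl[\rho(X',Y')\bigr]\le\bigl(1-c_0\min\{a(x),a(y)\}\bigr)\rho(x,y)\qquad\text{for all }x,y\in\HH .
\end{equation}
In the convex case one can take $c_0=\zeta T^2/10$.
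\end{theorem}

To use this we need to know how small $a$ can be. Define the norm
\[
m(x)=h\,\ip x{(C+h^2)^{-1}x}^{1/2},\qquad\text{so that}\qquad m(x)\le\min\{|x|,\,h\|x\|\}.
\]

\begin{theorem}[Acceptance in the tails]\label{thm:acceptance}
Let Assumption \ref{ass:lip} hold and let $(1+L)T^2\le1$. For $h\le h_0$ and all $x\in\HH$,
\[
a(x)\ge c\,h\exp\bigl(-K\,m(x)^2\bigr).
\]
\end{theorem}

In Cameron--Martin directions the exponent is thus $O(h^2\|x\|^2)$. Together the two theorems give our main result. Here $\Wass$ is the Wasserstein distance for the norm $|\cdot|$.

\begin{theorem}[Convergence at a fixed step size]\label{thm:convergence}
Let Assumptions \ref{ass:lip}, \ref{ass:drift} and \ref{ass:T} hold, and let $h\le h_0$.
\begin{enumerate}[(i)]
\item If $h(1+|x|^2)\le c$, then for all $n\ge0$
\[
\Wass(\delta_xP^n,\pi)\le K(1+|x|)^p\Bigl(e^{-c_0n/2}+(2+hn)^{-c/h}\Bigr).
\]
\item For every $x\in\HH$ and all $n\ge\max\{h^{-4},e^{K(1+|x|^2)}\}$,
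\[
\Wass(\delta_xP^n,\pi)\le n^{-c/h^2}.
\]
\end{enumerate}
\end{theorem}

The condition in (i) relates $h$ and the radius in the same way as \citet{pid}, but it concerns the initial point only. In the convex case the exponential rate in (i) is $\zeta T^2/20$, to be compared with the one-step rate $\zeta T^2/27$ obtained there.

\begin{theorem}[Optimality]\label{thm:lower}
Let $C$, $L>0$ and $\zeta\in(0,1)$ be given, and let $T$ satisfy Assumption \ref{ass:T}. There is a smooth $\Phi\ge0$, with bounded derivatives of every order at least two, that satisfies Assumption \ref{ass:lip} and \eqref{eq:convex}, and there is a constant $K'$, such that
\[
\Wass(\delta_xP^n,\pi)\ge n^{-K'/h^2}
\]
for every step size $h=T/I$, every $x\in\HH$ and all $n\ge e^{1+|x|^2}$.
\end{theorem}

\begin{remark}
A global contraction with a uniform rate would give geometric convergence. Theorem \ref{thm:lower} therefore shows that the ball cannot simply be deleted from the theorem of \citet{pid}, and that the acceptance probability cannot be deleted from \eqref{eq:contraction}.
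\end{remark}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Estimates for the Integrator}
We use two reformulations of \eqref{eq:step}. With $q_{-1}=\cos(h)x-\sin(h)(v+\frac h2b(x))$,
\begin{equation}\label{eq:threeterm}
q_{i+1}-2\cos(h)q_i+q_{i-1}=-h\sin(h)\,b(q_i),\qquad i\ge0 .
\end{equation}
Transporting each kick by the later rotations gives
\begin{equation}\label{eq:duhamel}
\begin{aligned}
q_i&=\cos(t_i)x+\sin(t_i)v-h\tsum_{j=0}^i\sin(t_i-t_j)\,b(q_j),\\
v_i&=-\sin(t_i)x+\cos(t_i)v-h\tsum_{j=0}^i\cos(t_i-t_j)\,b(q_j).
\end{aligned}
\end{equation}
Note that $h\tsum_{j=0}^i\sin(t_i-t_j)\le t_i^2/2$.

\begin{lemma}\label{lem:apriori}
Let Assumption \ref{ass:lip} hold, $T\le1$ and $S=1+|x|+|v|$. For $0\le i\le I+1$ the map $(x,v)\mapsto(q_i,v_i)$ is $K$-Lipschitz and $|q_i|+|v_i|\le KS$. Moreover
\begin{align}
|\Delta H(x,v)|&\le KhS^2,\label{eq:DHsize}\\
|\Delta H(x,v)-\Delta H(y,\tilde v)|&\le K(S+|y|+|\tilde v|)(|x-y|+|v-\tilde v|),\label{eq:DHlip}
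\end{align}
and there is a constant $K_0$ such that
\begin{equation}\label{eq:crude}
a(x)\ge\exp\bigl(-K_0h(1+|x|^2)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
One step is $(1+Kh)$-Lipschitz on $\HH\times\HH$ and moves the origin by at most $Kh$. This gives the first two claims, and \eqref{eq:DHlip} follows term by term from \eqref{eq:DH}. Next, $q_{i+1}-q_i=hv_i+O(h^2S)$ and $v_{i+1}-v_i=O(hS)$. As $g$ is Lipschitz,
\[
\Phi(q_{i+1})-\Phi(q_i)-\tfrac h2\bigl(\ip{g(q_i)}{v_i}+\ip{g(q_{i+1})}{v_{i+1}}\bigr)=O(h^2S^2).
\]
Summation gives \eqref{eq:DHsize}. By Jensen's inequality $a(x)\ge\exp(-\EE|\Delta H(x,v)|)$, which yields \eqref{eq:crude}.
\end{proof}

The next two lemmas show that proposals move inwards and, on success, towards each other. They hold under the assumptions of Theorem \ref{thm:contraction}, with no restriction on the size of $x$ or $v$.

\begin{lemma}\label{lem:drift}
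Let $\lambda=1-\zeta T^2/4$ and $h\le h_0$. Then
\[
|q_I(x,v)|\le\lambda|x|+K(1+|v|).
\]
In the convex case also $|q_I(x,v)-q_I(y,v)|\le\lambda|x-y|$.
\end{lemma}

\begin{proof}
Write $D^2z_i=z_{i+1}-2z_i+z_{i-1}$. Equation \eqref{eq:threeterm} reads $D^2q_i=-h^2F(q_i)$ with
\[
F(q)=\frac{2(1-\cos h)}{h^2}\,q+\frac{\sin h}h\,b(q).
\]
Both coefficients lie in $[1-h^2/6,1]$. By Assumption \ref{ass:T} we can fix $\epsilon>0$ such that, with $\Lambda=1+L+\epsilon$,
\[
\varphi(t):=1-(\zeta-\epsilon)t^2+\tfrac13\Lambda^2t^4\le1-\tfrac12\zeta t^2\qquad\text{for }|t|\le T .
\]
For the first claim let $z_i=q_i(x,0)/|x|$. For the second let $z_i=(q_i(x,v)-q_i(y,v))/|x-y|$. In both cases $|z_0|=1$ and $z_{-1}=z_1$. Define $F_i$ by $D^2z_i=-h^2F_i$. If $h$ is small, and $|x|\ge K$ in the first case, then Assumption \ref{ass:drift}, respectively \eqref{eq:convex}, shows that
\[
|z_i|\le1\quad\Longrightarrow\quad|F_i|\le\Lambda\ \text{ and }\ \ip{z_i}{F_i}\ge\zeta|z_i|^2-\epsilon .
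\]

We prove $|z_i|^2\le\varphi(t_i)$ for $i\le I$ by induction. Suppose it holds up to $i<I$. For $0\le j\le i$ we then have $|z_{j+1}-z_j|\le\Lambda h^2(j+\frac12)$. Hence $|z_j-z_0|\le\Lambda t_j^2/2$ and $|z_j|^2\ge1-\Lambda t_j^2$. Using $\zeta\le\Lambda$,
\begin{align*}
D^2|z_j|^2&=-2h^2\ip{z_j}{F_j}+|z_{j+1}-z_j|^2+|z_j-z_{j-1}|^2\\
&\le h^2\bigl(-2(\zeta-\epsilon)+4\Lambda^2t_j^2+\tfrac12\Lambda^2h^2\bigr)\le D^2\varphi(t_j).
\end{align*}
The sequence $|z_j|^2-\varphi(t_j)$ vanishes at $0$, takes equal values at $\pm1$, and has nonpositive second differences for $0\le j\le i$. It is therefore nonpositive at $i+1$.

Thus $|z_I|\le(1-\zeta T^2/2)^{1/2}\le\lambda$. Lemma \ref{lem:apriori} extends the first claim to bounded $x$ and to $v\ne0$.
\end{proof}

With $\lambda_1=(1+\lambda)/2$, the lemma implies that for all $x,v$
\begin{equation}\label{eq:dichotomy}
1+|q_I(x,v)|\le\lambda_1|x|\qquad\text{or}\qquad|q_I(x,v)|\le K(1+|v|).
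\end{equation}

\begin{lemma}\label{lem:twoscale}
There are a constant $\lambda_*<1$, a norm with $c|z|\le|z|_*\le2|z|$, and a multiple $B$ of a finite rank spectral projection of $C$ with $\|Bz\|\le K|z|$, such that
\[
|q_I(x,v)-q_I(y,v+B(x-y))|_*\le\lambda_*|x-y|_*\qquad\text{for all }x,y,v .
\]
In the convex case this holds for $h\le h_0$ with $B=0$, $|\cdot|_*=|\cdot|$ and $\lambda_*=\lambda$.
\end{lemma}

\begin{proof}
The convex case is Lemma \ref{lem:drift}. In general set
\[
\mu=\frac{LT^2}{2-LT^2}<1,\qquad\omega=1-\cos T,\qquad\epsilon=\frac{\omega(1-\mu)}2 .
\]
Let $\Pi$ project onto the eigenvectors of $C$ with eigenvalue above $\epsilon$. Put $B=\cot(T)\Pi$ and $|z|_*=\omega|\Pi z|+|\Pi^\perp z|$. Let $z=x-y$, and let $z_i$ be the difference of the two trajectories. By \eqref{eq:duhamel},
\[
z_i=\frac{\sin(T-t_i)}{\sin T}\,\Pi z+\cos(t_i)\,\Pi^\perp z-C\nu_i,\qquad|\nu_i|,\,|C\nu_i|\le\frac{LT^2}2\max_{j\le I}|z_j| .
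\]
Hence $\max_j|z_j|\le|z|/(1-LT^2/2)$, and $|\nu_I|,|C\nu_I|\le\mu|z|$. It follows that $|\Pi z_I|\le\mu|z|$ and $|\Pi^\perp z_I|\le(1-\omega)|\Pi^\perp z|+\epsilon|z|$. Since $\omega\mu+\epsilon=\omega-\epsilon$,
\[
|z_I|_*\le(\omega-\epsilon)|\Pi z|+(1-\epsilon)|\Pi^\perp z|\le(1-\epsilon)|z|_* .\qedhere
\]
\end{proof}

\subsubsection{Proofs in Finite Dimensions}
In this subsection $\dim\HH<\infty$, the hypotheses of Theorem \ref{thm:acceptance} hold, $I\ge2$, and $x$ is fixed.

The exact flow conserves energy because its action is invariant under shifts in time. The integrator retains this invariance for a shift by one whole step. We exploit this by varying the initial velocity so that the endpoint slides forward by one step, and we show that the energy error is small on average along this family. To keep the cost independent of the dimension, only a part of the trajectory with controlled Cameron--Martin norm is shifted. We begin by parametrizing trajectories by their endpoints.

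\begin{lemma}\label{lem:endpoint}
The map $Y(v)=q_I(x,v)$ is a bijection of $\HH$, and
\[
Y^{-1}(y)=\frac{y-\cos(T)x+Ck(y)}{\sin T},
\]
where $k$ and $Ck$ are $\frac35$-Lipschitz. This holds for every $h=T/I$, including $I=1$.
\end{lemma}

\begin{proof}
For $1\le i,j\le I-1$ let $G_{ij}=\sin(t_{i\wedge j})\sin(T-t_{i\vee j})/\sin T$. With $G_{0j}=G_{Ij}=0$, the addition formulas give
\begin{equation}\label{eq:green}
G_{i+1,j}-2\cos(h)G_{ij}+G_{i-1,j}=-\sin(h)\delta_{ij}.
\end{equation}
Also $G_{ij}\ge0$, and $\sin t\le t$ gives
\begin{equation}\label{eq:rowsum}
h\sum_jG_{ij}\le\frac{Tt_i(T-t_i)}{2\sin T}\le\frac{T^2}6 .
\end{equation}
Given $q_0=x$ and $q_I=y$, the equations \eqref{eq:threeterm} for $1\le i\le I-1$ are equivalent to
\[
q_i=\frac{\sin(T-t_i)x+\sin(t_i)y}{\sin T}+h\sum_jG_{ij}\,b(q_j).
\]
The right side is a $\frac16$-contraction in the norm $\max_i|q_i|$. So there is exactly one solution, and each $q_i$ is $\frac65$-Lipschitz in $y$. It is the trajectory of exactly one velocity, because $q_1$ determines $v$. By \eqref{eq:duhamel} the stated formula holds with $k(y)=h\tsum_{j=0}^I\sin(T-t_j)g(q_j)$. The Lipschitz constants of $k$ and $Ck$ are at most $\frac65\cdot\frac{LT^2}2\le\frac35$.
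\end{proof}

Split $x=u+x'$ with $u=C(C+h^2)^{-1}x$. Then
\[
h^2\|u\|^2+|x'|^2=m(x)^2 .
\]
For a velocity $v$ put $M=1+m(x)+|v|$, and note that $S=1+|x|+|v|\le KM/h$. Define
\[
\xi_i=\cos(t_i)x'+\sin(t_i)v,\qquad\dot\xi_i=-\sin(t_i)x'+\cos(t_i)v,\qquad\eta_i=q_i(x,v)-\xi_i,
\]
and, for $s\in[0,1]$,
\[
d=d(v)=\eta_{I+1}-\eta_I,\qquad\Theta_s(v)=Y^{-1}\bigl(Y(v)+s\,d(v)\bigr).
\]

\begin{lemma}\label{lem:shift}
For $h\le h_0$, the map $\Theta_s$ is a bi-Lipschitz bijection with $|\det D\Theta_s|\ge e^{-8\sigma^2}$ almost everywhere. Moreover $\|d\|\le KM$ and
\[
\Theta_s(v)-v=s\kappa u+C\nu_s(v),\qquad|\kappa|\le Kh,\quad|\nu_s(v)|\le KM,
\]
where $\kappa$ is a number independent of $v$. In particular $\|\Theta_s(v)-v\|\le KM$.
\end{lemma}

\begin{proof}
By \eqref{eq:duhamel}, $\eta_i=\cos(t_i)u-h\tsum_{j=0}^i\sin(t_i-t_j)Cg(q_j)$. With Lemma \ref{lem:apriori} this gives
\[
d(v)=(\cos(T+h)-\cos T)u+C\nu(v),
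\]
where $|\nu(v)|\le KhS\le KM$ and $\nu$ is $Kh$-Lipschitz. Thus $\|d\|\le KM$. By Lemma \ref{lem:endpoint},
\[
\sin(T)(\Theta_s(v)-v)=sd+C\bigl(k(Y(v)+sd)-k(Y(v))\bigr),
\]
which has the stated form.

Next, $\Theta_s=Y^{-1}\circ(\mathrm{id}+s\,d\circ Y^{-1})\circ Y$. The middle map is a $Kh$-Lipschitz perturbation of the identity, hence a bi-Lipschitz bijection for small $h$. Almost everywhere, its derivative and the derivative of $\sin(T)Y^{-1}$ have the form $\mathrm{Id}+CD$, with operator norms $|D|\le1$ and $|CD|\le\frac35$. For such a matrix,
\[
|\log\det(\mathrm{Id}+CD)|\le\sum_{j\ge1}|\tr(CD)^j|\le\sigma^2\sum_{j\ge1}\bigl(\tfrac35\bigr)^{j-1}=\tfrac52\sigma^2 .
\]
The powers of $\sin T$ from $Y$ and $Y^{-1}$ cancel, and the determinant bound follows.
\end{proof}

The following lemma is the key step. The pointwise estimate \eqref{eq:DHsize} would only give $KM^2/h$.

\begin{lemma}\label{lem:average}
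For $h\le h_0$ and every $v$,
\[
\int_0^1\Delta H(x,\Theta_s(v))\,\dd s\le KM^2 .
\]
\end{lemma}

\begin{proof}
Let $(q_i^s,v_i^s)$ be the trajectory from $(x,\Theta_s(v))$. Put $\eta_i^s=q_i^s-\xi_i$ and $w_i^s=v_i^s-\dot\xi_i$, where $\xi$ and $\dot\xi$ do not depend on $s$. We omit the superscript when $s=0$. The pair $(\xi_i,\dot\xi_i)$ is a pure rotation. Hence $(\eta_i^s,w_i^s)$ obeys \eqref{eq:step} and \eqref{eq:duhamel} with the forces $Cg(q_i^s)=Cg(\xi_i+\eta_i^s)$, and
\[
\eta_0^s=u,\qquad w_0^s=\Theta_s(v)-v,\qquad\eta_I^s=\eta_I+sd .
\]
These formulas and Lemmas \ref{lem:apriori} and \ref{lem:shift} give, for all indices between $0$ and $I+1$,
\begin{gather*}
\|\eta_i^s\|+\|w_i^s\|+|g(q_i^s)|\le KM/h,\qquad\|w_i^s-w_i\|+|q_i^s-q_i|\le KM,\\
\|\eta_{i+1}-\eta_i-hw_i\|\le KhM,\qquad|\dot\xi_i|\le KM,\qquad|\xi_{i+1}-\xi_i-h\dot\xi_{i+1}|\le Kh^2M .
\end{gather*}
Also $w_0=0$ and $\|w_1\|\le KM$. Consequently
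\begin{equation}\label{eq:small}
\begin{gathered}
\|\eta_{i+1}-\eta_i\|\le KM,\qquad\|w_I^s-d/h\|\le KM,\\
\|\eta_1-u\|+\|\eta_2-\eta_1\|\le KhM .
\end{gathered}
\end{equation}
Define
\begin{gather*}
U_i=\Phi(q_i)+\tfrac12\|\eta_i\|^2,\qquad J=h\tsum_{i=0}^I\ip{\dot\xi_i}{g(q_i)},\\
E=\frac{\|d\|^2}{2h^2}-\frac{U_I+U_{I+1}}2+U_0+J .
\end{gather*}

\emph{Step 1: the averaged energy error.} Expand the squares in $H(\xi_i+\eta_i^s,\dot\xi_i+w_i^s)$. The term $\|\xi_i\|^2+\|\dot\xi_i\|^2$ is constant in $i$. The cross term $(\xi_i,\eta_i^s)+(\dot\xi_i,w_i^s)$ is preserved by the rotation, and a half kick at time $t_i$ changes it by $-\frac h2\ip{\dot\xi_i}{g(q_i^s)}$. Its total change is therefore $-J+O(M^2)$. Since $\|w_0^s\|\le KM$,
\begin{align*}
\Delta H(x,\Theta_s(v))={}&\Bigl[\Phi(q_I+sd)+\tfrac12\|\eta_I+sd\|^2\Bigr]\\
&+\tfrac12\|w_I^s\|^2-U_0-J+O(M^2).
\end{align*}
The bracket has a $KM^2$-Lipschitz derivative in $s$. It equals $U_I$ at $s=0$. At $s=1$ it equals $U_{I+1}+O(M^2)$, because $|q_{I+1}-q_I-d|=|\xi_{I+1}-\xi_I|\le KhM$. So its integral is $\frac12(U_I+U_{I+1})+O(M^2)$. By \eqref{eq:small},
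\[
\tfrac12\|w_I^s\|^2=\frac{(w_I^s,d)}h-\frac{\|d\|^2}{2h^2}+O(M^2).
\]
We obtain
\begin{equation}\label{eq:step1}
\int_0^1\Delta H(x,\Theta_s(v))\,\dd s=\frac1h\int_0^1(w_I^s,d)\,\dd s-E+O(M^2).
\end{equation}

\emph{Step 2: the discrete action.} Let $\mathcal A(y_0,\dots,y_I)=\sum_{i=0}^{I-1}\ell_i(y_i,y_{i+1})$, where
\begin{align*}
\ell_i(y,y')={}&\frac{\|y'-y\|^2}{2\sin h}-\frac{\tan(h/2)}2\bigl(\|y\|^2+\|y'\|^2\bigr)\\
&-\frac h2\bigl(\Phi(\xi_i+y)+\Phi(\xi_{i+1}+y')\bigr).
\end{align*}
We take gradients and Hessians with respect to $(\cdot,\cdot)$. By \eqref{eq:step}, the two partial gradients of $\ell_i$ at $(\eta_i^s,\eta_{i+1}^s)$ are $-w_i^s$ and $w_{i+1}^s$. So $\eta^s=(\eta_0^s,\dots,\eta_I^s)$ is a critical point of $\mathcal A$ in the interior variables $y_1,\dots,y_{I-1}$, and the gradient in $y_I$ is $w_I^s$. As $s\mapsto\eta^s$ is Lipschitz and $\eta_0^s$ is fixed,
\begin{equation}\label{eq:step2}
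\int_0^1(w_I^s,d)\,\dd s=\mathcal A(\eta^1)-\mathcal A(\eta^0).
\end{equation}

The action is convex in the interior variables. By \eqref{eq:green}, the Hessian of its quadratic part is the tridiagonal matrix $G^{-1}$, acting on the time index. Its eigenvalues $2(\cos h-\cos(j\pi/I))/\sin h$, $1\le j<I$, are positive because $T<\pi$. By \eqref{eq:rowsum} they are then at least $6h/T^2\ge6hL$. On the other hand, the Hessian of $\Phi$ with respect to $(\cdot,\cdot)$ is $Db$, which exists almost everywhere. It is self-adjoint for this scalar product, and its eigenvalues have modulus at most $L$. So the terms containing $\Phi$ contribute at least $-hL$, and convexity follows. Hence $\eta^1$ minimizes $\mathcal A$ among all sequences with endpoints $u$ and $\eta_I+d=\eta_{I+1}$.

\emph{Step 3: comparison with the shifted trajectory.} By minimality and the last bound in \eqref{eq:small},
\[
\mathcal A(\eta^1)\le\mathcal A(u,\eta_2,\dots,\eta_{I+1})=\mathcal A(\eta_1,\eta_2,\dots,\eta_{I+1})+O(hM^2).
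\]
Directly from the definition,
\begin{align*}
\mathcal A(\eta_1,\dots,\eta_{I+1})-\mathcal A(\eta^0)={}&\ell_I(\eta_I,\eta_{I+1})-\ell_0(\eta_0,\eta_1)\\
&+h\tsum_{i=0}^I\bigl[\Phi(\xi_{i+1}+\eta_{i+1})-\Phi(\xi_i+\eta_{i+1})\bigr].
\end{align*}
Each bracket equals $h\ip{\dot\xi_{i+1}}{g(q_{i+1})}+O(hM^2)$. Each summand $h\ip{\dot\xi_i}{g(q_i)}$ of $J$ is $O(M^2)$, so shifting the range of summation by one changes $J$ by $O(M^2)$. The second line is therefore $hJ+O(hM^2)$.

Since $1/\sin h=1/h+O(h)$ and $\tan(h/2)=h/2+O(h^3)$,
\[
\ell_i(\eta_i,\eta_{i+1})=\frac{\|\eta_{i+1}-\eta_i\|^2}{2h}-\frac h2(U_i+U_{i+1})+O(hM^2).
\]
For $i=0$ this is $-hU_0+O(hM^2)$, because $\|\eta_1-\eta_0\|$ and $|q_1-q_0|$ are $O(hM)$. Altogether
\[
\mathcal A(\eta^1)-\mathcal A(\eta^0)\le hE+O(hM^2).
\]
Inserting this into \eqref{eq:step2} and \eqref{eq:step1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:acceptance} in finite dimensions]
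Let $\gamma$ be the Lebesgue density of $\pi_0$, and $\bar m=1+m(x)^2$. By Chebyshev's inequality, the set
\[
\Omega=\{v:\ |v|\le2\sigma,\ |(v,u)|\le2\|u\|\}
\]
has $\pi_0(\Omega)\ge\frac12$. Let $v\in\Omega$, so that $M^2\le K\bar m$. By Lemma \ref{lem:shift} and $h\|u\|\le m(x)$,
\[
\frac{\gamma(\Theta_s(v))}{\gamma(v)}=\exp\Bigl(-s\kappa(v,u)-\ip v{\nu_s(v)}-\tfrac12\|\Theta_s(v)-v\|^2\Bigr)\ge e^{-K\bar m}.
\]
By Lemma \ref{lem:average} and \eqref{eq:DHsize}, there is a constant $K_2$ such that $s\mapsto\Delta H(x,\Theta_s(v))$ has integral at most $K_2\bar m$ and is bounded below by $-K_2\bar m/h$. Let $\tau$ be the measure of the set of $s\in[0,1]$ where it is at most $2K_2\bar m$. Then $2(1-\tau)-\tau/h\le1$, so $\tau\ge h/3$. We change variables by $\Theta_s$ and average over $s$:
\begin{align*}
a(x)&=\int_0^1\!\!\int\alpha(x,\Theta_s(v))\,\gamma(\Theta_s(v))\,|\det D\Theta_s(v)|\,\dd v\,\dd s\\
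&\ge\frac12\cdot\frac h3\,e^{-2K_2\bar m}\,e^{-K\bar m}\,e^{-8\sigma^2}.\qedhere
\end{align*}
\end{proof}

\subsubsection{Proofs on the Hilbert Space}

\begin{proof}[Proof of Theorem \ref{thm:acceptance}]
The preceding proof uses only the bounds on $g$, $b$ and $\tr C$. It therefore applies on every $\HH_N$ with the same constants. Since $m(x^N)\le m(x)$, the claim follows from \eqref{eq:galerkin}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:contraction}]
The argument uses only the marginal laws of $v,\tilde v$, the identity \eqref{eq:success} and Lemma \ref{lem:twoscale}, so we may assume $|y|\le|x|$. Write $a=a(x)$. We prove \eqref{eq:contraction} with $a$ in place of the minimum.

\emph{Step 1: the weight.} Fix $p\ge2$ with $\lambda_1^p\le\frac1{16}$, and let $K_1=K_0/(1-\lambda_1^2)$. For small $h$, \eqref{eq:crude} gives $a\ge\frac12e^{-K_0h|x|^2}$, so
\begin{equation}\label{eq:aV}
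aV(x)\ge\tfrac12(1+|x|)^p .
\end{equation}
A proposal from $x$ or $y$ that satisfies the first alternative in \eqref{eq:dichotomy} has weight at most $\frac1{16}e^{-K_0h|x|^2}V(x)$. Hence
\begin{equation}\label{eq:Vstar}
V(X^*)+V(Y^*)\le\frac a4V(x)+\Gamma,
\end{equation}
where $\Gamma=K(1+|v|+|\tilde v|)^pe^{Kh(|v|^2+|\tilde v|^2)}\ge(1+|v|+|\tilde v|)^2$. For small $h$ we have $\EE\Gamma^4\le K$, because $\EE e^{t|v|^2}\le(1-2t\sigma^2)^{-1/2}$ for $0\le2t\sigma^2<1$. Put $\mathcal V=V(x)+V(y)$. Then
\[
\EE[V(X')+V(Y')]\le(1-a)V(x)+V(y)+\frac a4V(x)+K .
\]
By \eqref{eq:aV} there is a constant $R_0\ge1$ such that
\begin{equation}\label{eq:Vdrift}
\EE[V(X')+V(Y')]\le\Bigl(1-\frac a4\Bigr)\mathcal V\qquad\text{if }|x|\ge R_0 .
\end{equation}

\emph{Step 2: the distance.} Let $r=|x-y|_*$ and $r^*=|X^*-Y^*|_*$. We set
\[
\rho(x,y)=\min\{f(r)W^2,\,W\},\qquad W=1+\delta\mathcal V,
\]
with an increasing function $f$ and a constant $\delta\in(0,1]$, which we now choose.

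In the general case let $r_0=4R_0$. By \eqref{eq:success}, $\PP[\text{failure}]\le Kr$, and there is a constant $\beta_0$ with $\PP[\text{success}]\ge e^{-\beta_0\sqrt r}$ for $r\le r_0$. Let $\beta=2\beta_0/(1-\sqrt{\lambda_*})$ and
\[
f(r)=1-e^{-\beta\sqrt r}\quad(r\le r_0),\qquad f(r)=1\quad(r>r_0).
\]
For $r\le r_0$, Lemma \ref{lem:twoscale} gives $\EE f(r^*)\le1-e^{-\beta'\sqrt r}$ with $\beta'=\beta_0+\beta\sqrt{\lambda_*}<\beta$. The ratio of this bound to $f(r)$ extends continuously to $[0,r_0]$ and is smaller than one there. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:fail}
\EE[\Gamma^2;\text{failure}]\le K\sqrt r .
\end{equation}
Note that $f(r)W<1$ forces $r\le r_0$. Hence there are constants $c_1\in(0,1)$ and $K_3$, independent of $\delta$, such that $f(r)W<1$ implies
\begin{equation}\label{eq:f}
\EE f(r^*)\le(1-c_1)f(r),\qquad\EE[f(r^*)\Gamma^2]\le K_3f(r),\qquad\sqrt r\le Kf(r).
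\end{equation}
Choose $\delta$ so small that $3\delta K_3\le c_1/10$ and that $f(r)W<1$ whenever $|x|\le R_0$. The latter is possible because there $f(r)\le f(r_0)<1$ and $\mathcal V\le K$.

In the convex case there is no failure, and we take $f(r)=\beta\sqrt r$. The first two bounds in \eqref{eq:f} hold with $c_1=\zeta T^2/8$ and with $K_3$ independent of $\beta$. We first choose $\delta$ with $3\delta K_3\le c_1/10$. We then choose $\beta$ so small that $f(r)W<1$ whenever $|x|\le\max\{R_0,1/\delta\}$.

In both cases $f(r)\ge c\min\{\sqrt r,1\}$ and $W\ge\max\{1,\delta|x-y|/2\}$. This gives \eqref{eq:rhobounds}.

\emph{Step 3: the case $f(r)W\ge1$.} Here $\rho(x,y)=W$ and $|x|\ge R_0$. By \eqref{eq:Vdrift},
\[
\EE\rho(X',Y')\le W-\frac a4\delta\mathcal V\le\Bigl(1-\frac{\delta a}8\Bigr)W .
\]
In the convex case $\delta\mathcal V\ge1$, and the factor improves to $1-a/8$.

\emph{Step 4: the case $f(r)W<1$.} Here $\rho=\rho(x,y)=f(r)W^2$. Both proposals are rejected with probability at most $1-a$, so this event contributes at most $(1-a)\rho$ to $\EE\rho(X',Y')$.

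Consider next the event that both are accepted. By \eqref{eq:Vstar}, the weight of $(X^*,Y^*)$ satisfies $W^*\le W_0(1+\delta\Gamma)$, where $W_0=1+\delta a\mathcal V/4\le W$. We claim that, for small $h$,
\[
W_0^2\le\frac{aW^2}{1-c_1/20}.
\]
This is clear if $a\ge1-c_1/20$. Otherwise \eqref{eq:crude} gives $1+|x|^2\ge c/h$. Then $\delta a\mathcal V\ge\frac43$ for small $h$ by \eqref{eq:aV}, so $W_0\le aW$, and the claim holds again. Using $(1+\delta\Gamma)^2\le1+3\delta\Gamma^2$ and \eqref{eq:f}, this event contributes at most
\[
\EE\bigl[f(r^*)(W^*)^2\bigr]\le\bigl(1-\tfrac9{10}c_1\bigr)f(r)W_0^2\le\bigl(1-\tfrac{17}{20}c_1\bigr)a\rho .
\]

Finally, suppose exactly one proposal is accepted. Then $\rho(X',Y')\le W+W^*\le3\Gamma W$. Given the velocities, this event has probability at most $|\Delta H(x,v)-\Delta H(y,\tilde v)|$. By \eqref{eq:DHsize} this is always at most $Kh(1+|x|)^2\Gamma$. On success we take the geometric mean with \eqref{eq:DHlip} and get the bound $K\sqrt{hr}\,(1+|x|)^2\Gamma$. By \eqref{eq:fail}, the contribution is at most
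\[
K\sqrt h\,\sqrt r\,(1+|x|)^2\,W\le K\sqrt h\,a\rho .
\]
Here we used $\sqrt r\le Kf(r)$ and $(1+|x|)^2\le2aW/\delta$, which follows from \eqref{eq:aV}. For small $h$ the right side is at most $c_1a\rho/20$.

Adding the three contributions gives $\EE\rho(X',Y')\le(1-\frac45c_1a)\rho$. The theorem follows with $c_0=\min\{\frac45c_1,\frac\delta8\}$. In the convex case it follows with $c_0=\min\{\frac{\zeta T^2}{10},\frac18\}=\frac{\zeta T^2}{10}$.
\end{proof}

Before iterating the contraction we record the tails of the target.

\begin{lemma}\label{lem:tails}
Under the assumptions of Theorem \ref{thm:contraction}, $\int e^{c|y|^2}\pi(\dd y)\le K$. Moreover, for $h\le h_0$ and $r\ge0$,
\[
\pi\bigl(|y|>r\bigr)+\pi\bigl(m(y)>\sigma+hr\bigr)\le Ke^{-cr^2}.
\]
\end{lemma}

\begin{proof}
Let $\Xi(y)=e^{t|y|^2}$ with a small constant $t>0$. By \eqref{eq:dichotomy},
\[
P\Xi\le(1-a)\Xi+\Xi^{\lambda_1^2}+K .
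\]
For small $h$, \eqref{eq:crude} gives $a\Xi\ge\frac12\Xi^{\lambda_1}$. Hence $P\Xi\le\Xi-\frac14\Xi^{\lambda_1}+K$. By invariance and concavity, for every $j$,
\[
\int\Bigl[\Xi\wedge j-\bigl(\Xi-\tfrac14\Xi^{\lambda_1}+K\bigr)\wedge j\Bigr]\dd\pi\le0 .
\]
The integrand is at least $-K$. Fatou's lemma as $j\to\infty$ gives $\int\Xi^{\lambda_1}\dd\pi\le4K$. This proves the statements on $|y|$.

With respect to $\|\cdot\|$, the norm $|\cdot|$ is $\sigma$-Lipschitz and $m$ is $h$-Lipschitz. Both have $\pi_0$-mean at most $\sigma$. Gaussian concentration gives
\begin{equation}\label{eq:concentration}
\pi_0\bigl(|v|>\sigma(1+r)\bigr)\le e^{-r^2/2},\qquad\pi_0\bigl(m(v)>\sigma+hr\bigr)\le e^{-r^2/2}.
\end{equation}
Since $|\Phi(y)|\le K(1+|y|^2)$, we have $\int e^{-\Phi}\dd\pi_0\ge e^{-K}$ and $\dd\pi/\dd\pi_0\le e^{K(1+|y|^2)}$. Therefore
\[
\pi\bigl(m(y)>\sigma+hr\bigr)\le\pi(|y|>\epsilon r)+e^{K(1+\epsilon^2r^2)-r^2/2},
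\]
and it remains to take $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
The case $n=0$ follows from Lemma \ref{lem:tails}, so let $n\ge1$. Run the coupling from $X_0=x$ and $Y_0\sim\pi$, and fix $r\ge0$.

By \eqref{eq:concentration}, outside an event of probability $2ne^{-r^2/2}$, the first $n$ velocities of $X$ satisfy $|v|\le\sigma(1+r)$ and $m(v)\le\sigma+hr$. In each iteration the chain either stays or moves to the proposal. So on this event Lemma \ref{lem:drift} gives $|X_j|\le|x|+K(1+r)$ for $j\le n$. By \eqref{eq:duhamel} and $m(Cz)\le h\sigma|z|$,
\[
m(q_I(y,v))\le\cos(T)\,m(y)+m(v)+Kh(1+|y|+|v|).
\]
In the same way this gives $m(X_j)\le K(1+|x|+hr)$ for $j\le n$. Each $Y_j$ has law $\pi$. By Lemma \ref{lem:tails}, the $Y_j$ with $j\le n$ obey the same two bounds outside an event of probability $Kne^{-cr^2}$.

By \eqref{eq:crude} and Theorem \ref{thm:acceptance}, there is thus a constant $K_4$ for which
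\[
a_*=\max\Bigl\{e^{-K_4h(1+|x|^2+r^2)},\ c\,h\,e^{-K_4(|x|^2+h^2r^2)}\Bigr\}
\]
has the following property. The event $D_n$ that $a(X_j),a(Y_j)\ge a_*$ for all $j<n$ satisfies $\PP[D_n^c]\le Kne^{-cr^2}$.

Theorem \ref{thm:contraction} gives
\[
\EE[\rho(X_{j+1},Y_{j+1});D_{j+1}]\le(1-c_0a_*)\,\EE[\rho(X_j,Y_j);D_j].
\]
For small $h$, \eqref{eq:rhobounds} and Lemma \ref{lem:tails} give $\EE\rho(x,Y_0)\le KV(x)$. On $D_n^c$ we use the Cauchy--Schwarz inequality. We have $\EE|Y_n|^2\le K$. Also $|X_n|\le|x|+K(1+\max|v|)$, with the maximum over the first $n$ velocities, so $\EE|X_n|^2\le2|x|^2+Kn$. Altogether
\begin{equation}\label{eq:master}
\Wass(\delta_xP^n,\pi)\le KV(x)\,e^{-c_0a_*n}+K(1+|x|)\,n\,e^{-cr^2}.
\end{equation}

(i) Suppose $K_4h(1+|x|^2)\le\frac14$, so that $V(x)\le K(1+|x|)^p$. Take $r^2=\log(2+hn)/(4K_4h)$. Then $a_*\ge e^{-1/4}(2+hn)^{-1/4}$. If $hn\le2$, this is at least $\frac12$. If $hn>2$, then $a_*n\ge c\log(2+hn)/h$. This bounds the first term in \eqref{eq:master}. For the second, if $h$ is small,
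\[
ne^{-cr^2}\le h^{-1}(2+hn)^{1-c/h}\le K(2+hn)^{-c/(2h)} .
\]

(ii) Suppose $n\ge h^{-4}$ and $\log n\ge16K_4(1+|x|^2)$. Take $r^2=\log n/(16K_4h^2)$. Then
\[
a_*n\ge c\,h\,n^{7/8}\ge c\,h^{-2}n^{1/8}\ge c\,h^{-2}\log n .
\]
Both terms in \eqref{eq:master} are at most $n^{K-c/h^2}$. The claim follows after decreasing $h_0$ and $c$.
\end{proof}

\section{An Example of Slow Convergence}\label{sec:example}
We now prove Theorem \ref{thm:lower}. The potential will be a slightly concave quadratic on a sequence of ever wider intervals. On each of them the integrator gains energy when it moves inwards, so the chain enters and leaves these intervals very rarely. In this section constants may depend on $C$ and $\Phi$, but not on $h$, $x$ or $n$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the potential.} Choose a smooth $\chi\ge0$ with compact support in $(\frac1{10},10)$ and $\chi(s)=5-s^2/2$ on $[\frac14,3]$. Let $\mathcal R=\{100^j:j\ge0\}$ and
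\[
\Psi(s)=\epsilon\sum_{R\in\mathcal R}R^2\chi(s/R).
\]
The summands have disjoint supports, so every derivative of order at least two is bounded. Let $\phi$ be a unit eigenvector of $C$ with eigenvalue $\sigma_1^2$, and set $\Phi(q)=\Psi(\ip q\phi/\sigma_1)$. Fix $\epsilon>0$ with
\[
\epsilon\sup|\chi''|\le\min\{\tfrac1{20},\,1-\zeta,\,L,\,L\sigma_1^2\}.
\]
Then Assumption \ref{ass:lip} and \eqref{eq:convex} hold. The coordinate $\ip{X_n}\phi/\sigma_1$ is itself an adjusted pHMC chain on $\mathbb R$, with $C=1$ and potential $\Psi$. Projections do not increase $\Wass$, so it suffices to treat this chain. From now on $x$, $P$ and $\pi$ refer to it, and $\log n\ge\max\{1,cx^2\}$.

\emph{Step 2: acceptance on $[R,2R]$.} Let $R\in\mathcal R$, and start a trajectory at $y\in[R,2R]$ with $|v|\le Ty/10$. Since $|\Psi'(s)|\le|s|/20$, formula \eqref{eq:duhamel} gives $\max_{i\le I}|q_i|\le1.2\,y$, and then $|q_i-y\cos t_i|\le0.13\,T^2y$. As $T\le1$,
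\begin{equation}\label{eq:window}
q_i\in[R/4,3R]\quad(0\le i\le I),\qquad q_I\le(1-T^2/4)\,y .
\end{equation}
On this interval $\Psi(s)=\mathrm{const}-\epsilon s^2/2$. With $\vartheta=\cos h+\frac{\epsilon h}2\sin h$, the step \eqref{eq:step} gives
\[
\sin(h)v_i=q_{i+1}-\vartheta q_i,\qquad\sin(h)v_{i+1}=\vartheta q_{i+1}-q_i .
\]
Thus $\sin^2(h)(v_{i+1}^2-v_i^2)=(\vartheta^2-1)(q_{i+1}^2-q_i^2)$. Summing over $i$, and using $1-h\cot h\ge h^2/3$ and $\epsilon\le\frac1{20}$,
\[
\Delta H(y,v)=\frac\epsilon2\Bigl(1-h\cot h-\frac{\epsilon h^2}4\Bigr)(y^2-q_I^2)\ge\frac{\epsilon T^2}{32}\,h^2R^2 .
\]
The remaining velocities have probability at most $2e^{-T^2R^2/200}$. Hence
\begin{equation}\label{eq:trap}
a(y)\le3e^{-ch^2R^2}\qquad\text{for }y\in[R,2R].
\end{equation}

\emph{Step 3: the flow into $[R,2R]$.} Let $Q(y,\cdot)=P(y,\cdot)-(1-a(y))\delta_y$ be the accepted part of the kernel, and $U(s)=s^2/2+\Psi(s)$. For a trajectory from $(x,v)$ to $(y,v_I)$ we have
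\[
\alpha(x,v)\,e^{-v^2/2}\le e^{U(x)-U(y)-v_I^2/2}.
\]
By Lemma \ref{lem:endpoint}, $v$ is a $K$-Lipschitz function of $y$. With $D=Ke^{Kx^2}$ it follows that
\begin{equation}\label{eq:Q}
Q(x,\dd y)\le D\,e^{-v_I^2/2}\,\pi(\dd y)\le D\,\pi(\dd y).
\end{equation}
By induction and invariance, $\delta_xP^j\le\delta_x+jD\pi$.

Suppose $R>4|x|$, and let $\psi(y)$ be the distance from $y$ to the complement of $[R,2R]$. If $y\in[R,2R]$, the reversed trajectory from $(y,-v_I)$ ends at $x$. So \eqref{eq:window} forces $|v_I|>TR/10$, and \eqref{eq:Q} gives $Q\psi(x)\le De^{-cR^2}\pi(\psi)$. Invariance and \eqref{eq:trap} give
\[
\pi(Q\psi)=\pi(a\psi)\le3e^{-ch^2R^2}\pi(\psi).
\]
Since $\psi(x)=0$, the value $\psi(X_n)$ is at most the sum of $\psi$ over the proposals accepted up to time $n$. Therefore
\[
P^n\psi(x)\le\sum_{j<n}\bigl(Q\psi(x)+jD\,\pi(Q\psi)\bigr)\le3n^2D\,e^{-ch^2R^2}\pi(\psi).
\]

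\emph{Step 4: the choice of $R$.} We have $6n^2D\le n^K$. Let $R$ be the smallest element of $\mathcal R$ with $R^2\ge K_5h^{-2}\log n$, where $K_5\ge1$ is a large constant. Then $R>4|x|$ and $P^n\psi(x)\le\pi(\psi)/2$. As $\psi$ is $1$-Lipschitz,
\[
\Wass(\delta_xP^n,\pi)\ge\tfrac12\pi(\psi)\ge e^{-KR^2}.
\]
Finally $R^2\le10^4K_5h^{-2}\log n$, which proves the theorem.
\end{proof}

Because $m(x)\le h\|x\|$, estimate \eqref{eq:trap} also shows that the exponent in Theorem \ref{thm:acceptance} is optimal up to the constant.

\section{Conclusion}
Under a Lipschitz gradient and a drift condition, adjusted pHMC with a small fixed step size converges in Wasserstein distance from every point of the Hilbert space. Its worst-case long-time rate is polynomial, with an exponent of order exactly $h^{-2}$. Neither convexity nor bounded higher derivatives improve this order. Apart from $c_0$ in the convex case we have not tracked the constants, and we do not claim that the bounds are sharp for $n<h^{-4}$. It remains open whether the same exponent governs trajectories longer than Assumption \ref{ass:T} allows.

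\begin{thebibliography}{99}

\bibitem[Beskos et~al.(2011)]{beskos}
A.~Beskos, F.~J. Pinski, J.~M. Sanz-Serna and A.~M. Stuart. Hybrid Monte Carlo on Hilbert spaces. \emph{Stochastic Process. Appl.} 121, 2011.

\bibitem[Bou-Rabee(2026)]{br26}
N.~Bou-Rabee. Breaking resonance: square-root acceleration for Metropolis-adjusted randomized Hamiltonian Monte Carlo. arXiv:2611.32322, 2026.

\bibitem[Bou-Rabee and Eberle(2021)]{be}
N.~Bou-Rabee and A.~Eberle. Two-scale coupling for preconditioned Hamiltonian Monte Carlo in infinite dimensions. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 9, 2021. arXiv:1909.07962.

\bibitem[Bou-Rabee et~al.(2020)]{bez}
N.~Bou-Rabee, A.~Eberle and R.~Zimmer. Coupling and convergence for Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 30, 2020.

\bibitem[Bou-Rabee and Oberd\"orster(2023)]{bo}
N.~Bou-Rabee and S.~Oberd\"orster. Mixing of Metropolis-adjusted Markov chains via couplings: the high acceptance regime. arXiv:2308.04634, 2023.

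\bibitem[Bre\v{s}ar et~al.(2025)]{bmr}
M.~Bre\v{s}ar, A.~Mijatovi\'c and G.~Roberts. Ergodic central limit theorem for subgeometric Markov chains. arXiv:2512.18255, 2025.

\bibitem[Brown and Jones(2022)]{bj}
A.~Brown and G.~L. Jones. Lower bounds on the rate of convergence for accept-reject-based Markov chains in Wasserstein and total variation distances. arXiv:2212.05955, 2022.

\bibitem[Duane et~al.(1987)]{duane}
S.~Duane, A.~D. Kennedy, B.~J. Pendleton and D.~Roweth. Hybrid Monte Carlo. \emph{Phys. Lett. B} 195, 1987.

\bibitem[Durmus et~al.(2016)]{dfm}
A.~Durmus, G.~Fort and E.~Moulines. Subgeometric rates of convergence in Wasserstein distance for Markov chains. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 52, 2016.

\bibitem[Durmus et~al.(2017)]{dms}
A.~Durmus, E.~Moulines and E.~Saksman. On the convergence of Hamiltonian Monte Carlo. arXiv:1705.00166, 2017.

\bibitem[Eberle(2014)]{eberle}
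A.~Eberle. Error bounds for Metropolis--Hastings algorithms applied to perturbations of Gaussian measures in high dimensions. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem[Glatt-Holtz and Mondaini(2022)]{ghm}
N.~E. Glatt-Holtz and C.~F. Mondaini. Mixing rates for Hamiltonian Monte Carlo algorithms in finite and infinite dimensions. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 10, 2022. arXiv:2003.07980.

\bibitem[Hairer et~al.(2011)]{hms}
M.~Hairer, J.~C. Mattingly and M.~Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.

\bibitem[Hairer et~al.(2014)]{hsv}
M.~Hairer, A.~M. Stuart and S.~J. Vollmer. Spectral gaps for a Metropolis--Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.} 24, 2014.

\bibitem[Kim and Rao(2026)]{kimrao}
M.~Kim and V.~Rao. Spectral gap inheritance for Metropolis--Hastings with reversible proposals. arXiv:2611.02381, 2026.

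\bibitem[Livingstone et~al.(2019)]{livingstone}
S.~Livingstone, M.~Betancourt, S.~Byrne and M.~Girolami. On the geometric ergodicity of Hamiltonian Monte Carlo. \emph{Bernoulli} 25, 2019.

\bibitem[Marsden and West(2001)]{mw}
J.~E. Marsden and M.~West. Discrete mechanics and variational integrators. \emph{Acta Numerica} 10, 2001.

\bibitem[Oberd\"orster(2026)]{ob26}
S.~Oberd\"orster. High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305, 2026.

\bibitem[Pidstrigach(2020)]{pid}
J.~Pidstrigach. Convergence of preconditioned Hamiltonian Monte Carlo on Hilbert spaces. arXiv:2011.08578, 2020.

\bibitem[Roberts and Tweedie(1996)]{rt}
G.~O. Roberts and R.~L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika} 83, 1996.

\bibitem[Tierney(1998)]{tierney}
L.~Tierney. A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8, 1998.

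\end{thebibliography}
\end{document}
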